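# Flat Limits and Power Series Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** If a power series kernel is flattened about the origin, its interpolants converge for every finite set of nodes. We ask how much of the power series form is forced by this property, and answer the question for all analytic kernels in $d\ge2$ variables with positive definite Taylor matrix. Neither radial symmetry nor translation invariance is assumed. The limit exists for all nodes if and only if it exists for equidistant nodes on lines. This happens exactly for the kernels $\sum_n g_n(x)g_n(y)K_n(x,y)$ in which $K_n$ is homogeneous of degree $n$ in each argument and the $g_n$ obey a three-term recurrence. We compute the limit and find all kernels for which it is the de Boor/Ron interpolant. A kernel with flat limits about every point of an open set is, up to a factor and a projective map, a spherical function of Euclidean or hyperbolic geometry. Only two families of power series kernels have flat limits about even one point with nonzero coordinates.

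**Keywords:** flat limit, power series kernels, least interpolation, continued fractions, spherical functions, Beltrami's theorem

**Classification:** 41A05, 41A63, 33C55, 53A20, 65D12

## 1 Introduction

Driscoll and Fornberg [1] found that interpolants by increasingly flat radial basis functions usually tend to polynomials, but may diverge for special multivariate node sets. Nodes on a line served as a test case in [2], where it was conjectured that Gaussian interpolants never diverge. Schaback [3] proved this and identified the limit as the least interpolant of de Boor and Ron [4]. His proof passes through the kernel $e^{\langle x,y\rangle}$, and it led Zwicknagl [5] to the *power series kernels*

$$K(x,y)=\sum_{\alpha\in\mathbb N_0^d}w_\alpha\frac{x^\alpha y^\alpha}{\alpha!^2},\qquad w_\alpha>0,\quad \sum_\alpha\frac{w_\alpha}{\alpha!^2}<\infty, \tag{1}$$

on $(-1,1)^d$. All of them split into parts of equal degree in $x$ and $y$, and this splitting prevents divergence.

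We ask the converse question. *If the flat limit of a kernel exists for every set of nodes, how close must the kernel be to a power series kernel?* The answer is that

$$K(x,y)=\sum_{n=0}^\infty g_n(x)\,g_n(y)\,K_n(x,y), \tag{2}$$

where $K_n$ is homogeneous of degree $n$ in each argument, $g_n(0)=1$, and

$$g_n=g_{n-1}+\ell_n\,g_n+Q_n\,g_{n+1},\qquad n\ge1, \tag{3}$$

with linear forms $\ell_n$ and quadratic forms $Q_n$. Apart from growth restrictions these forms are free parameters. For the kernels (1) all $g_n$ equal $1$.

Earlier work gives convergence criteria for a given node set, such as unisolvence, for radial kernels [6, 7, 8] and more general ones [9]. The spectra of flat kernel matrices are studied in [10]. Closest to our question, besides [3], is the paper of Fornberg, Larsson and Wright [11], who observed that radial Bessel kernels appear to escape divergence. These works do not characterize the kernels that work for all nodes.

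Section 2 fixes the setting. Sections 3 and 4 prove that (2) and (3) are sufficient and necessary, and Section 5 determines when the limit is the least interpolant. In Section 6 we require flat limits about all points of an open set. This forces a geometry of constant curvature $\kappa\le0$ in which the normalized kernel is isotropic, and leaves a two-parameter family. Its members with $\kappa=0$ are the Gaussian and Bessel kernels anticipated in [2, 11], while the hyperbolic ones seem not to have been considered in this context. Section 7 shows that a power series kernel with flat limits about one point off the coordinate hyperplanes is a multiple of

$$\exp\Big(\sum_{j=1}^d c_jx_jy_j\Big)\qquad\text{or}\qquad\Big(1-\sum_{j=1}^dc_jx_jy_j\Big)^{-\nu},\qquad c_j,\nu>0. \tag{4}$$

## 2 Flat Limits of Analytic Kernels

Throughout, $d\ge2$ and kernels are symmetric and real analytic. We write $D_1^\alpha,D_2^\alpha$ and $\partial_{1,i},\partial_{2,i}$ for derivatives in the first and second argument. The homogeneous polynomials of degree $n$ form the space $\mathcal P_n$, and $\pi_n=\mathcal P_0+\dots+\mathcal P_n$. The component of a polynomial $p$ in $\mathcal P_n$ is $p_n$. The *order* of a power series is the lowest degree occurring in it.

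**Definition 1** *A kernel $K$ is* regular at $a$ *if the matrices $(D_1^\alpha D_2^\beta K(a,a))_{|\alpha|,|\beta|\le n}$ are positive definite for all $n$. Given data on $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$, let $s_\epsilon$ be their interpolant from the span of the functions $K(a+\epsilon\,\cdot,a+\epsilon x_j)$. We say that $K$* has flat limits at $a$ *if it is regular at $a$ and $\lim_{\epsilon\to0}s_\epsilon(x)$ exists for all finite $X$, all data and all $x\in\mathbb R^d$.*

The kernels (1) are regular at every $a\in(-1,1)^d$. Indeed, a nonzero combination $\lambda$ of derivatives at $a$ does not annihilate all monomials, so $\lambda^x\lambda^yK=\sum w_\alpha\lambda(x^\alpha)^2/\alpha!^2>0$.

Unless another point is named, we take $a=0$ and assume that $K$ is regular there. Expansions such as (2) are read as identities of Taylor series.

**Lemma 1** *There are unique inner products $(\cdot,\cdot)$ on the spaces $\mathcal P_n$, with reproducing kernels $K_n$, and unique linear maps $L:\mathcal P_n\to\mathbb R[[x]]$ with $Lp-p$ of order greater than $n$, such that*

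$$K(x,y)=\sum_{n=0}^\infty L^xL^yK_n(x,y).$$

*Proof:* This is the block $LDL^T$ factorization of the matrix of Taylor coefficients, with blocks indexed by total degree. □

Conversely, a kernel with such a factorization is regular exactly when all diagonal blocks are positive definite.

Put $W_n=L\mathcal P_n$ and $W_{\le n}=W_0+\dots+W_n$. Every formal power series has a unique expansion $\sum_nLu_n$ with $u_n\in\mathcal P_n$, and its order is the least $n$ with $u_n\ne0$. In particular, $W_n$ consists of the elements of $W_{\le n}$ of order at least $n$.

If $\lambda$ is a combination of derivatives of order at most $n$ at the origin, then $\lambda^yK(\cdot,y)=\sum_{k\le n}Lr_k$, where $(r_k,p)=\lambda(Lp)$ for $p\in\mathcal P_k$. Hence $W_{\le n}$ is spanned by the functions $D_2^\beta K(\cdot,0)$ with $|\beta|\le n$, and

$$\lambda^yK(\cdot,y)\text{ has order at least }m\iff\lambda\text{ annihilates }W_{\le m-1}. \tag{5}$$

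We abbreviate $u^\epsilon(x)=u(\epsilon x)$.

**Lemma 2** *The interpolant $s_\epsilon$ exists and is unique for small $\epsilon\ne0$. It is meromorphic in $\epsilon$, and its Laurent coefficients are polynomials in $x$.*

*Proof:* Let $(b_j)$ be a null vector of the matrix $(K(\epsilon x_i,\epsilon x_j))$ over the field $\mathbb R((\epsilon))$ of formal Laurent series, and put $\mu=\sum b_j\delta_{x_j}$. With orthonormal bases $(e_{n,i})_i$ of $\mathcal P_n$ we get

$$\sum_{n,i}\big(\mu((Le_{n,i})^\epsilon)\big)^2=0.$$

Lowest order terms of squares cannot cancel, so every summand vanishes. Thus $\mu(u^\epsilon)=0$ for every power series $u$, in particular for every monomial, and $\mu=0$. The determinant is therefore a nonzero analytic function of $\epsilon$, and Cramer's rule gives the claim. □

So either $s_\epsilon$ converges locally uniformly to a polynomial, or it has a pole at $\epsilon=0$ for almost every $x$.

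## 3 Convergence for Arbitrary Nodes

**Definition 2** *A kernel has* three-term form *if (2) and (3) hold with power series $g_n$ satisfying $g_n(0)=1$, forms $\ell_n\in\mathcal P_1$, $Q_n\in\mathcal P_2$, and reproducing kernels $K_n$ of inner products on $\mathcal P_n$.*

In this case Lemma 1 gives $Lp=g_np$ on $\mathcal P_n$. We first iterate the recurrence. The result is a weighted count of lattice paths, as in the theory of Jacobi continued fractions [12].

**Lemma 3** *If (3) holds and $0\le i\le k$, then*

$$g_k=\sum_{j=0}^{2i}A_{k,i,j}\,g_{k-i+j}\quad\text{with}\quad A_{k,i,j}\in\mathcal P_j,\quad A_{k,i,2i}=Q_kQ_{k+1}\cdots Q_{k+i-1}.$$

*Proof:* For $i=0$ the product is empty and the claim is trivial. To pass from $i<k$ to $i+1$, apply (3) to each $g_{k-i+j}$. □

**Theorem 1** *A kernel of three-term form has flat limits at $0$. The limit is the unique polynomial $u$ that interpolates the data and satisfies*

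$$\sum_{i=0}^k\big(u_{k+i},\,Q_k\cdots Q_{k+i-1}\,p_{k-i}\big)=0\quad\text{for all }k\ge0\text{ and all }p\in\pi_k\text{ with }p|_X=0. \tag{6}$$

*No interpolating polynomial has lower degree than $u$.*

*Proof:* Let $u\ne0$ be a polynomial of degree $k$ satisfying (6). Suppose it agrees on $X$ with a polynomial $q$ of lower degree, possibly $q=0$. Then $p=u-q$ turns (6) into $(u_k,u_k)=0$, which is absurd. This proves uniqueness and the last assertion.

We may assume that the data are not all zero. Write $s_\epsilon=\mu^yK(\epsilon\,\cdot,\epsilon y)$, where $\mu$ is supported on $X$ and has coefficients in $\mathbb R((\epsilon))$. By (2),

$$s_\epsilon=\sum_ng_n^\epsilon\,U_n,\qquad (U_n,q)=\epsilon^{2n}\mu(g_n^\epsilon q)\quad\text{for }q\in\mathcal P_n,$$

where $U_n$ is a Laurent series in $\epsilon$ with coefficients in $\mathcal P_n$. Its order in $\epsilon$ tends to infinity with $n$. Let $r$ be the least of these orders, and let $u_n$ be the coefficient of $\epsilon^r$ in $U_n$. Then $u=\sum u_n$ is a nonzero polynomial and $s_\epsilon=\epsilon^r(u+O(\epsilon))$.

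If $p\in\pi_k$ vanishes on $X$, Lemma 3 gives

$$0=\epsilon^{2k}\mu(g_k^\epsilon p)=\sum_{i=0}^k\sum_{j=0}^{2i}\epsilon^{2k+j}\mu\big(g^\epsilon_{k-i+j}A_{k,i,j}\,p_{k-i}\big)=\sum_{i=0}^k\sum_{j=0}^{2i}\epsilon^{2i-j}\big(U_{k-i+j},A_{k,i,j}\,p_{k-i}\big).$$

The exponents $2i-j$ are nonnegative, so the coefficient of $\epsilon^r$ in this identity is (6). By the first paragraph, $u$ does not vanish identically on $X$. Since $s_\epsilon|_X$ is independent of $\epsilon$, we conclude that $r=0$. □

**Remark 1** Any bounded sequences $(\ell_n)$ and $(Q_n)$ occur. Choose a complex ball about $0$ on which $|\ell_n|\le1/4$ and $|Q_n|\le1/8$. There the maps $r\mapsto(1-\ell_n-Q_nr)^{-1}$ send the disc $|r|\le2$ into itself with Lipschitz constant at most $1/2$. Hence the continued fractions $r_n=(1-\ell_n-Q_nr_{n+1})^{-1}$ converge uniformly. The functions $g_n=r_1\cdots r_n$ satisfy (3) and $|g_n|\le2^n$. If the $K_n$ are the homogeneous parts of any kernel (1), then (2) converges near the origin.

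For example, let $K$ be a power series kernel, $Q$ any quadratic form and $r=2/(1+\sqrt{1-4Q})$. Then $r=1+Qr^2$, so the warped kernel $K(r(x)x,r(y)y)$ has flat limits at $0$.

## 4 Nodes on a Line

We now turn to necessity. Fix a direction $v\ne0$. For $n\ge0$ and $c$ near $0$ there is a unique functional

$$\lambda_{n,c}(u)=\sum_{j=0}^n\gamma_{n,j}(c)\,\partial_v^ju(c),\qquad\gamma_{n,n}=1,$$

such that $\Psi_{n,c}=\lambda_{n,c}^yK(\cdot,y)$ satisfies $\partial_v^i\Psi_{n,c}(c)=0$ for $i<n$. Indeed, by regularity the linear system for the $\gamma_{n,j}$ is invertible at $c=0$, and its solution is analytic in $c$.

The function $\Psi_{n,c}$ is built to vanish to order $n$ along one line. The existence of flat limits spreads this to all directions.

**Lemma 4** *Suppose that $s_\epsilon$ converges pointwise for all data on all sets of equidistant collinear nodes. Then $(x,c)\mapsto\Psi_{n,c}(x)$ has order at least $n$ at $(0,0)$.*

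*Proof:* Fix $b\in\mathbb R^d$ and let $X=\{b+iv:0\le i\le2n\}$. For $j\le n$ let $\mu_j$ be the difference formula on $X$ with $\mu_j(p)=\partial_v^jp(b)$ for all $p\in\pi_{2n}$. By Taylor's theorem, for each fixed $x$,

$$S_\epsilon(x):=\sum_{j=0}^n\epsilon^{-n-j}\gamma_{n,j}(\epsilon b)\,\mu_j^yK(\epsilon x,\epsilon y)=\epsilon^{-n}\Psi_{n,\epsilon b}(\epsilon x)+O(\epsilon).$$

For $x\in X$ the right-hand side is bounded, by the definition of $\Psi_{n,c}$. Now $S_\epsilon$ is the kernel interpolant of its own values on $X$, and the cardinal functions are bounded at each $x$ by hypothesis. Hence $\Psi_{n,\epsilon b}(\epsilon x)=O(\epsilon^n)$ for all $x$ and $b$. □

**Theorem 2** *For a kernel $K$ that is regular at $0$ the following are equivalent.*

1. *$K$ has flat limits at $0$.*
2. *The interpolants $s_\epsilon$ converge pointwise on $\mathbb R^d$ for all data on all sets of equidistant collinear nodes.*
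3. *$K$ has three-term form.*

*Proof:* In view of Theorem 1 we only have to derive 3 from 2.

*Step 1: the expansion (2).* Write $\lambda_n=\lambda_{n,0}$. By Lemma 4 and (5), $\lambda_n$ annihilates $W_k$ for $k<n$. It also annihilates every series of order greater than $n$. Therefore

$$\lambda_n\Big(\sum_kLu_k\Big)=n!\,u_n(v),\qquad u_k\in\mathcal P_k. \tag{7}$$

If $p\in\mathcal P_k$ and $p(v)=0$, then $\lambda_n(Lp)=0$ for all $n$, so $Lp$ vanishes on the line $\mathbb Rv$.

For arbitrary $p,q\in\mathcal P_k$ we apply this to $q(v)p-p(v)q$ and find that $q\,Lp-p\,Lq$ vanishes on $\mathbb Rv$. Since $v$ is arbitrary, $q\,Lp=p\,Lq$. Taking for $p$ and $q$ the $k$-th powers of the first two coordinates shows that $Lp=g_kp$ for this $p$, with a power series $g_k$ satisfying $g_k(0)=1$. Then $Lq=g_kq$ for every $q\in\mathcal P_k$, which is (2).

*Step 2: the recurrence (3).* Here we move the line away from the origin. Choose a vector $b$ and a linear form $\xi$ with $\xi(v)=0$ and $\xi(b)=1$. The derivative of $\lambda_{n,\epsilon b}$ at $\epsilon=0$ is the functional

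$$\dot\lambda_n(u)=\lambda_n(\partial_bu)+\sum_j\partial_b\gamma_{n,j}(0)\,\partial_v^ju(0).$$

By Lemma 4, $\dot\lambda_n^yK(\cdot,y)$ has order at least $n-1$. By (5), $\dot\lambda_n$ annihilates $W_k$ whenever $n\ge k+2$.

Let $k\ge1$, $q=\langle\cdot,v\rangle^{k-1}$ and $w=g_k\,\xi q\in W_k$. On the line $\mathbb Rv$ we have $w=0$ and $\partial_bw=g_kq$. Hence

$$\lambda_n(g_kq)=\dot\lambda_n(w)=0\qquad\text{for }n\ge k+2. \tag{8}$$

As all $g_n(0)$ equal $1$, there is a unique expansion $g_k=\sum_{j\ge0}B_j\,g_{k-1+j}$ with $B_j\in\mathcal P_j$ and $B_0=1$. It does not depend on $v$. We have $g_kq=\sum_jL(B_jq)$, so (7) and (8) yield $B_j(v)=0$ for $j\ge3$. Since $v$ is arbitrary, (3) holds with $\ell_k=B_1$ and $Q_k=B_2$. □

The theorem reveals an invariance that is not evident from Definition 1.

**Corollary 1** *Let $\varphi$ be a projective transformation that is finite at $a$, and let $g$ be analytic with $g(a)\ne0$. If $K$ has flat limits at $\varphi(a)$, then $g(x)g(y)K(\varphi(x),\varphi(y))$ has flat limits at $a$.*

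*Proof:* We may assume $a=\varphi(a)=0$ and $g(0)=1$. Then $\varphi(x)=Ax/(1-\xi(x))$ with $A$ invertible and $\xi$ linear. The new kernel has the form (2) with the kernels $K_n(Ax,Ay)$ and the factors $\tilde g_n=g\,(1-\xi)^{-n}\,g_n\circ\varphi$. Composing (3) with $\varphi$ and multiplying by $g\,(1-\xi)^{1-n}$ gives

$$\tilde g_n=\tilde g_{n-1}+(\xi+\ell_n\circ A)\,\tilde g_n+(Q_n\circ A)\,\tilde g_{n+1}.\qquad\square$$

## 5 The de Boor/Ron Interpolant

The least interpolant is taken from the *least space* of $X$. Equip $\mathcal P_k$ with the inner product whose reproducing kernel is $\langle x,y\rangle^k/k!$. Then the least space consists of the polynomials $u$ such that $u_k\perp p_k$ for all $k$ and all $p\in\pi_k$ vanishing on $X$ [13]. For $N$ nodes on a line with direction $v$ it is spanned by $\langle\cdot,v\rangle^j$, $j<N$. We obtain a converse to Schaback's theorem.

**Theorem 3** *Let $K$ be regular at $0$. Then $s_\epsilon$ tends to the least interpolant for all nodes and data if and only if*

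$$K(x,y)=g(x)g(y)\sum_{n=0}^\infty\frac{a_n\langle x,y\rangle^n}{\prod_{j=1}^n(1-\ell_j(x))(1-\ell_j(y))}$$

*with $a_n>0$, linear forms $\ell_j$ and $g(0)=1$.*

*Proof:* The formula says that $K$ has three-term form with $K_n=a_n\langle x,y\rangle^n$ and $Q_n=0$. In that case (6) describes the least space.

Conversely, by Theorems 1 and 2 the kernel has three-term form, and the solutions of (6) make up the least space for every $X$. Take $n+1$ nodes on $\mathbb Rv$. If $p\in\pi_n$ vanishes on them, then all its homogeneous components vanish at $v$. Hence $K_n(\cdot,v)$ solves (6), and so $K_n(x,v)=a_n(v)\langle x,v\rangle^n$. By symmetry $a_n(v)$ is constant.

Next let $n\ge1$ and take $n+2$ nodes on $b+\mathbb Rv$, with $b$ and $\xi$ as in the proof of Theorem 2. The least space contains $u=K_{n+1}(\cdot,v)$. Condition (6) with $k=n$ and $p=(\xi-1)\langle\cdot,v\rangle^{n-1}$ gives $Q_n(v)=0$. □

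## 6 Flat Limits at Every Point

For $\kappa\in\mathbb R$ let $\Omega_\kappa=\{x:1+\kappa\|x\|^2>0\}$, and put

$$\omega(x)=(1+\kappa\|x\|^2)^{-1/2},\qquad t(x,y)=\frac{1-\omega(x)\omega(y)(1+\kappa\langle x,y\rangle)}{\kappa},$$

with the limiting value $t=\|x-y\|^2/2$ for $\kappa=0$. Then $t=(1-\cos(\sqrt\kappa\,\rho))/\kappa$, where $\rho$ is the distance in the projective model of curvature $\kappa$. For $\kappa<0$ this is the Beltrami–Klein model. Its geodesics are straight lines, and for $\kappa\le0$ its isometries are projective maps acting transitively on $\Omega_\kappa$.

Consider a kernel $K=F(t(x,y))$ with $F$ analytic at $0$. With $t_x=t(x,0)$ we have

$$\omega(x)=1-\kappa t_x,\qquad\omega(x)^2\|x\|^2=t_x(2-\kappa t_x),\qquad t(x,y)=t_x-\omega(x)\big(\omega(y)\langle x,y\rangle-t_y\big).$$

Set $h_k(x)=(-\omega(x))^kF^{(k)}(t_x)$ and $f_k=h_k(0)$. Taylor's formula gives

$$K(x,y)=\sum_{k=0}^\infty\frac{h_k(x)}{k!}\big(\omega(y)\langle x,y\rangle-t_y\big)^k. \tag{9}$$

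If $P\in\mathcal P_n$ is harmonic, the functional $u\mapsto P(D)u(0)$ annihilates all multiples of $\|y\|^2$. Both $\omega(y)-1$ and $t_y$ are such multiples, so

$$P(D_2)K(x,0)=h_n(x)P(x). \tag{10}$$

Applying $P(D_1)$ at $x=0$ shows that regularity at $0$ implies $f_n>0$ for all $n$.

The relevant profiles are the solutions of

$$\sigma\,t(2-\kappa t)F''+(1-\kappa t)F'+F=0,\qquad F(0)=1. \tag{11}$$

For $\sigma\ge0$ exactly one solution is analytic at $0$, and we call the resulting kernel $K_{\kappa,\sigma}$. If $\sigma=1/m$, then (11) is the radial form of $\Delta F=-mF$ in dimension $m$ and curvature $\kappa$. Thus $F$ is a spherical function, where $m$ need not be an integer. For $\kappa=0$ it is a multiple of $r^{1-m/2}J_{m/2-1}(\sqrt m\,r)$ with $r=\|x-y\|$. The value $\sigma=0$ gives

$$K_{0,0}=e^{-\|x-y\|^2/2},\qquad K_{\kappa,0}=\big(\omega(x)\omega(y)\big)^{1/\kappa}\big(1+\kappa\langle x,y\rangle\big)^{1/\kappa}. \tag{12}$$

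The expansion obtained in the next proof is a version of Gegenbauer's addition theorem. We derive it because we need it for all real parameters.

**Lemma 5** *Let $\kappa,\sigma\in\mathbb R$, and let $F$ be a solution of (11) that is analytic at $0$. Then $K=F(t(x,y))$ is regular at $0$ if and only if $\kappa\le0$ and $0\le\sigma<1/d$. In this case $K$ has flat limits at every point of $\Omega_\kappa$.*

*Proof:* Differentiating (11) $n$ times and multiplying by $(-\omega)^n$ gives

$$(1+2n\sigma)\,h_{n+1}=\big(1-\kappa n(1+(n-1)\sigma)\big)h_n+\sigma\|x\|^2h_{n+2}. \tag{13}$$

Evaluation at $0$ shows that, for $\sigma\ge0$, all $f_n$ are positive exactly when $\kappa\le0$. In both directions of the claim we may therefore assume that all $f_n>0$, and it remains to show that regularity then means $0\le\sigma<1/d$.

We have $1+2n\sigma\ne0$. Otherwise evaluation of (13) at $0$ would make the coefficient of $h_n$ vanish too, forcing $h_{n+2}=0$. Hence the functions $g_n=h_n/f_n$ satisfy (3) with

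$$\ell_n=0,\qquad Q_n=\frac{\sigma f_{n+1}}{(1+2(n-1)\sigma)f_n}\,\|x\|^2.$$

There is a unique expansion $K=\sum_{j,n}g_j(x)g_n(y)K_{j,n}(x,y)$ with $K_{j,n}\in\mathcal P_j\otimes\mathcal P_n$. By (9), $K$ is the sum of the terms

$$\frac{f_k}{i!\,(k-i)!}\,g_k(x)\langle x,y\rangle^{k-i}\,\omega(y)^{k-i}(-t_y)^i,\qquad0\le i\le k.$$

Such a term has order $k+i$ in $y$. Together with Lemma 3, this shows that it contributes to $K_{j,n}$ only if $j\le k+i\le n$. Thus $K_{j,n}=0$ for $j>n$, and by symmetry also for $j<n$. Collecting the contributions with $k+i=n$ and using $t_y=\|y\|^2/2+\dots$, we obtain (2) with

$$K_n(x,y)=f_n\sum_{i\le n/2}\frac{\langle x,y\rangle^{n-2i}\,(-\|x\|^2\|y\|^2/2)^i}{i!\,(n-2i)!}\prod_{r=1}^i\frac{\sigma}{1+2(n-r-1)\sigma}.$$

On the unit sphere this equals $f_nC_n^\nu(\langle x,y\rangle)/(2^n(\nu)_n)$, where $C_n^\nu$ is the Gegenbauer polynomial and $\nu=1/(2\sigma)-1$. We use the connection formula [14, §18.18]

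$$C_n^\nu=\sum_{i\le n/2}\frac{(\nu-\delta)_i\,(\nu)_{n-i}}{i!\,(\delta+1)_{n-i}}\,Z_{n-2i},\qquad Z_k=\frac{k+\delta}{\delta}\,C_k^\delta,$$

with $\delta=d/2-1$, read as a limit if $d=2$. It gives, on the unit sphere,

$$K_n(x,y)=\frac{f_n}{2^n}\sum_{i\le n/2}\frac{Z_{n-2i}(\langle x,y\rangle)}{i!\,(d/2)_{n-i}}\prod_{r=1}^i\frac{1+(2r-2-d)\sigma}{1+2(n-r-1)\sigma}.$$

This identity extends to $\sigma=0$ and $\sigma=1/2$ by continuity of $K_n/f_n$.

Now $Z_k(\langle x,y\rangle)$ is the reproducing kernel of the spherical harmonics of degree $k$, and $\mathcal P_n$ restricts to the direct sum of those of degrees $n-2i$. So $K$ is regular exactly when all the products in the last formula are positive. For $i=1$ this says that $(1-d\sigma)/(1+2(n-2)\sigma)>0$ for all $n\ge2$, that is, $0\le\sigma<1/d$. In that range all the products are positive.

Then $K$ has three-term form. Theorem 1 gives flat limits at $0$, and Corollary 1, applied to isometries, gives them at all other points. □

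We shall use two classical facts. By Beltrami's theorem, a Riemannian metric on a ball in $\mathbb R^d$, $d\ge2$, whose geodesics are straight has constant curvature [15]. Moreover, a diffeomorphism between connected open subsets of $\mathbb R^d$ that maps segments to segments is locally projective [16]. The metric we attach to a kernel is familiar from the theory of Gaussian random fields [17, Chapter 12].

**Theorem 4** *A kernel $K$ has flat limits at all points of a neighbourhood of $a$ if and only if, near $(a,a)$,*

$$K(x,y)=g(x)\,g(y)\,K_{\kappa,\sigma}(\varphi(x),\varphi(y)),\qquad\kappa\le0,\quad0\le\sigma<\frac1d,$$

*where $g$ is analytic and positive and $\varphi$ is a projective transformation with $\varphi(a)=0$.*

*Proof:* Sufficiency follows from Lemma 5 and Corollary 1. For necessity, Corollary 1 allows us to assume $K(x,x)=1$. Then $\nabla_2K(y,y)=0$, and by regularity $G_{ij}(y)=\partial_{1,i}\partial_{2,j}K(y,y)$ is a Riemannian metric.

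*Step 1: the metric has constant curvature.* The functions $\partial_{2,j}K(\cdot,y)$ vanish at $y$, so they belong to the space $W_1$ formed at $y$. By Theorem 2,

$$\nabla_2K(x,y)=g_{1,y}(x)\,G(y)(x-y),\qquad g_{1,y}(y)=1, \tag{14}$$

for $x$ near $y$. By analyticity, the vectors $\nabla_2K(x,y)$ and $G(y)(x-y)$ are linearly dependent for all $x,y$ in a fixed ball about $a$.

Put $\Gamma_{ijk}=\partial_{1,i}\partial_{1,j}\partial_{2,k}K(y,y)$. These numbers are symmetric in $i,j$ and satisfy $\partial_iG_{jk}=\Gamma_{ijk}+\Gamma_{ikj}$. They are therefore the Christoffel symbols of the first kind. With $\psi(y)=\nabla g_{1,y}(y)$, formula (14) gives $\Gamma_{ijk}=\psi_iG_{jk}+\psi_jG_{ik}$. The geodesic equation becomes $\ddot x=-2\langle\psi,\dot x\rangle\dot x$, so geodesics are straight.

By Beltrami's theorem there is a local isometry onto some model $\Omega_\kappa$ sending $a$ to $0$. It preserves segments and is thus projective. By Corollary 1 we may now assume that $a=0$ and that $G$ is the model metric.

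*Step 2: the kernel is isotropic.* By (14), the Riemannian gradient of $K(x,\cdot)$ at $y$ is tangent to the geodesic through $x$ and $y$. Small geodesic spheres are connected, so $K(x,\cdot)$ has a constant value $k(x,r)$ on the sphere of radius $r$ about $x$.

If $\rho(x,x')<2r$, some point $y$ has distance $r$ from both $x$ and $x'$. The symmetry of $K$ then gives $k(x,r)=k(y,r)=k(x',r)$. Thus $k$ does not depend on $x$, and $K=F(t(x,y))$ near $(0,0)$. For a unit vector $v$ the function $s\mapsto K(sv,0)$ is even and analytic, so $F$ is analytic at $0$. Our normalizations give $f_0=f_1=1$.

*Step 3: the differential equation.* The functions (10) lie in $W_{\le n}$ and have order $n$. They therefore lie in $W_n=g_n\mathcal P_n$, whence $g_n=h_n/f_n$. These functions are radial. Comparing the terms of degrees one and two in (3) for $n=1$ gives $\ell_1=0$ and $Q_1=\sigma f_2\|x\|^2$ for some real $\sigma$. The recurrence now reads $h_1=h_0+\sigma\|x\|^2h_2$, which is (11). Lemma 5 supplies the restrictions on $\kappa$ and $\sigma$. □

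## 7 Application to Power Series Kernels

By Theorem 1, every power series kernel has flat limits at the origin. For this class, the open set in Theorem 4 can be replaced by a single further point.

**Theorem 5** *For a power series kernel (1) the following are equivalent.*

1. *$K$ has flat limits at some $a\in(-1,1)^d$ with $a_1\cdots a_d\ne0$.*
2. *$K$ has flat limits at every point of $(-1,1)^d$.*
3. *$K$ is a positive multiple of one of the kernels (4).*

*Proof:* By (12), Lemma 5 and Corollary 1, statement 3 implies 2, and 2 trivially implies 1.

Assume 1. Substituting $x_j=a_jz_j$ and $y_j=a_jz_j'$ and dividing by $K(a,a)$, we replace $K$ by $\Phi(z_1z_1',\dots,z_dz_d')$, where

$$\Phi(z)=\sum_\alpha\phi_\alpha z^\alpha,\qquad\phi_\alpha>0,\qquad\sum_\alpha\phi_\alpha=1.$$

The function $\Phi$ is holomorphic on a polydisc containing $[0,1]^d$. The new kernel has three-term form at $e=(1,\dots,1)$ in the variable $\zeta=z-e$, with $g_0=\Phi$. Our aim is to show that $Q_1=0$.

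Let $\theta_j=z_j\partial_j$, and let $m$ and $G$ be the mean and the covariance matrix of the distribution $(\phi_\alpha)$. Then $m_j>0$ and $G$ is positive definite. Since $\partial_{2,j}K(\cdot,e)=\theta_j\Phi$, the function $\theta_j\Phi-m_j\Phi$ lies in $W_1$. Its linear part is $\xi_j=(G\zeta)_j$, so

$$\theta_j\Phi-m_j\Phi=\xi_j\,g_1. \tag{15}$$

*Step 1: $Q_1$ is definite or zero.* Put $\beta_i=\partial_ig_1(e)$. We apply $\theta_i$ to (15) and use $g_1=g_0+\ell_1g_1+Q_1g_2$. Modulo $W_{\le1}$ this gives

$$\theta_i\theta_j\Phi\equiv\xi_j\,\theta_ig_1+G_{ij}(1+\zeta_i)g_1\equiv\xi_j(\theta_ig_1-\beta_ig_1)+G_{ij}Q_1g_2.$$

By (2) we also have $\theta_i\theta_j\Phi\equiv\partial_{2,i}\partial_{2,j}K(\cdot,e)\equiv g_2\,\partial_{2,i}\partial_{2,j}K_2$. The two final expressions have order at least two, so they are equal.

It follows that $(\theta_ig_1-\beta_ig_1)/g_2$ is a linear form whose product with $\xi_j$ is symmetric in $i$ and $j$. The $\xi_j$ are linearly independent, so there is a constant $c$ with

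$$\theta_ig_1=\beta_ig_1+c\,\xi_i\,g_2,\qquad2K_2(\zeta,\eta)=c\,\langle G\zeta,\eta\rangle^2+Q_1(\zeta)\langle G\eta,\eta\rangle. \tag{16}$$

The symmetry of $K_2$ now forces $Q_1(\zeta)=q\,\langle G\zeta,\zeta\rangle$ for some $q\in\mathbb R$.

*Step 2: $Q_1=0$.* The functions $\zeta_1^ng_n\in W_n$ are holomorphic on the whole polydisc. Hence the $g_n$, and all identities between them, extend to the hyperplane $z_1=0$, on which $\theta_1$ vanishes. There (15) and (16) read

$$-m_1g_0=\xi_1g_1,\qquad-\beta_1g_1=c\,\xi_1g_2.$$

In particular, $g_1$ is not identically zero on this hyperplane. Multiplying $(1-\ell_1)g_1-g_0=Q_1g_2$ by $c\,\xi_1$ and cancelling $g_1$ gives

$$\beta_1Q_1=c\,\xi_1\,(\zeta_1+\ell_1-\xi_1/m_1)\qquad\text{for }\zeta_1=-1.$$

Both sides are quadratic forms, so they agree everywhere. The right-hand side has a nontrivial real zero, and therefore $\beta_1q=0$. Applying $\partial_1^2$ at $e$ to (15) with $j=1$ yields

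$$2\beta_1G_{11}=\sum_\alpha\phi_\alpha(\alpha_1-m_1)\alpha_1(\alpha_1-1)=\frac12\sum_{\alpha,\gamma}\phi_\alpha\phi_\gamma(\alpha_1-\gamma_1)^2(\alpha_1+\gamma_1-1)>0.$$

Hence $q=0$.

*Step 3: integration.* Now $(1-\ell_1)g_1=\Phi$, and (15) becomes

$$(1-\ell_1)\,\theta_j\Phi=\big(m_j(1-\ell_1)+\xi_j\big)\Phi.$$

The affine factor on the right vanishes for $z_j=0$ and equals $m_j$ at $e$, so it is $m_jz_j$. Thus $(1-\ell_1)\nabla\Phi=\Phi\,m$. Since $m/(1-\ell_1)$ is a gradient, $\nabla\ell_1$ is a multiple of $m$. So $1-\ell_1=A-B\langle m,z\rangle$, and evaluation at $z=0$ shows that $A>0$. Integrating, we find

$$\Phi(z)=\Phi(0)\sum_{n=0}^\infty\frac{\langle m,z\rangle^n}{A^n\,n!}\prod_{i=0}^{n-1}(1+iB).$$

All coefficients are positive, so $B\ge0$. The cases $B=0$ and $B=1/\nu$ are the kernels (4). □

The condition on $a$ cannot be weakened to $a\ne0$. A power series kernel of the form $e^{x_1y_1}f(x_2y_2)$ has flat limits at all points $(a_1,0)$, because translation in the first variable only produces a factor $g(x)g(y)$.

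Theorems 2 and 5 together settle the case of the nonlinearly factorizable kernels of [5].

**Corollary 2** *Let $K(x,y)=\prod_jf(x_jy_j)$ be a power series kernel, where $f$ is not of the form $Ce^{cz}$. Then for every $a\in(-1,1)^d$ with nonzero coordinates there are data on equidistant collinear nodes such that $|s_\epsilon(x)|\to\infty$ for almost all $x$.*

*Proof:* The logarithm of $\prod_jf(z_j)$ has vanishing mixed derivatives. Among the kernels (4), only the exponential ones share this property. Hence statement 2 of Theorem 2 fails at $a$, and Lemma 2 gives the divergence. □

This covers the examples $f(z)=1/(1-cz)$ and $f(z)=I_0(2\sqrt z)$ of [5].

## 8 Future Work

Our classification assumes regularity. It leaves open kernels whose native space satisfies a differential equation, such as the endpoint $\sigma=1/d$, as well as conditionally positive definite kernels with a polynomial part. We have also not classified the power series kernels with flat limits at a nonzero point of a coordinate hyperplane. Finally, (6) defines minimal degree interpolation schemes that depend on a free sequence of quadratic forms. It would be useful to know whether some choice of these forms gives smaller Lebesgue constants than least interpolation.
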